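\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}

\title{How Many Line Searches Does a Newton Step Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the number of line searches needed to minimize a strictly convex quadratic function of $n$ variables. The comparison-based method of Matsui, Kumagai and Kanamori obtains a diagonal approximation of the Newton direction from $n$ parallel line searches. We show that the true Newton direction takes exactly $n(n+3)/2-1$ parallel line searches. When the lines are chosen adaptively, the Newton step takes exactly $n(n+1)/2$, so Smith's conjugate direction method of 1962 cannot be improved by a single search. With one search fewer, for almost every quadratic, the minimizers consistent with the answers form an unbounded set. This bound allows randomization, and it allows searches to be exchanged for comparisons, function values or directional derivatives. We also show that $(1-o(1))n^2/2$ queries remain necessary for approximate minimization, as soon as the relative error tends to zero and the condition number grows faster than $n^2$. The proofs rest on an explicit formula for the conditional law of a random quadratic given the answers.
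\end{abstract}

\section{Introduction}
\label{int}
Derivative-free optimization deals with objective functions whose gradients cannot be computed~\cite{csv}. In some applications the function values are hidden as well, and one only learns which of two points is better. Such pairwise comparisons suffice to minimize a convex function along a line. Hence the line search is the basic operation of many comparison-based methods~\cite{jnr,mkk,smg}, and the number of line searches is a natural measure of their cost.

Two methods are closely related to our work. The first is the algorithm BlockCD of Matsui, Kumagai and Kanamori~\cite{mkk}. Its direction estimate step searches along coordinate lines in parallel and adds up the displacements. Its search step then minimizes along the resulting direction. Those authors observe that, with all $n$ coordinates, this approximates the Newton direction with the Hessian replaced by its diagonal. We ask how many line searches it would take to remove that replacement. On a quadratic function, a Newton step amounts to finding the minimizer.

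The second is the method of conjugate directions. Smith~\cite{smith} minimized a quadratic with $n(n+1)/2$ line searches; see~\cite{fletcher} for an account. Powell's method~\cite{powell} uses about $n^2$, and Chazan and Miranker~\cite{cm} gave a parallel method of this type. We know of no matching lower bound. Counting parameters gives only $n$, because the minimizer has $n$ coordinates and the Hessian need not be identified. Indeed, Smith's method leaves $n$ parameters of the Hessian unknown.

The known lower bounds that come closest are of two kinds. For quadratics and gradient queries, Braverman et al.~\cite{bhsw} used the least eigenvalue of a Wishart matrix to show that, up to logarithmic factors, $n$ queries are needed at condition number $n^2$. Shamir~\cite{shamir} gives a simple proof of the optimal dependence on the condition number in high dimension. These bounds cannot give more than order $n$ line searches, since $n+1$ gradients determine a quadratic. For function values, Wu et al.~\cite{wu} and Dorn et al.~\cite{dorn} recently obtained lower bounds that reach order $n^2$ in~\cite{dorn}, and Richt\'arik and Mahran~\cite{rm} nearly matched the latter by comparisons. Those results concern general smooth convex classes, do not count line searches, and are tight up to constant or logarithmic factors.

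Our contributions are the following.
\begin{enumerate}
\item If the Hessian is known to lie in a linear space of dimension $h$, then at least $h$ queries are needed even to confine the minimizer to a bounded set. This is exact for dense Hessians, where $h=n(n+1)/2$, and for every chordal sparsity pattern.
\item In one parallel round, the Newton direction takes exactly $n(n+3)/2-1$ line searches. For any number of processors, we determine the optimal number of rounds to within one.
\item For randomized approximate minimization with relative error $o(1)$ and condition number $\omega(n^2)$, the query complexity is $(1+o(1))n^2/2$.
\end{enumerate}
For the third result we borrow from~\cite{bhsw} the idea of hiding the least eigenvalue of a Wishart matrix. There, rotation invariance shows that an unexplored Schur complement is again a Wishart matrix. Scalar queries destroy this structure, and we replace it by convex geometry.

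Section~\ref{pre} defines the model, and Section~\ref{mai} states the results. Section~\ref{exa} applies them to the test problems of~\cite{mkk}, and Section~\ref{con} lists what remains open. The theorems are proved in the appendix.

\section{Preliminaries}
\label{pre}
Let $n\ge2$. Let $\cH$ be a linear space of symmetric $n\times n$ matrices that contains a positive definite matrix, and put $h=\dim\cH$. The space $\cH$ is known to the algorithm. In the \emph{dense case} it consists of all symmetric matrices. The objective functions are
\[
f_\theta(x)=\tfrac12x^THx-b^Tx,\qquad
\theta=(H,b)\in\cC:=\{(H,b)\in\cH\times\R^n: H\succ0\}.
\]
The current point is the origin, so the minimizer $x^*(\theta)=H^{-1}b$ is the Newton step. The space $\cH\times\R^n$ carries the Frobenius and Euclidean norms, and ``almost every'' refers to its Lebesgue measure. For a matrix, $\|\cdot\|$ is the operator norm.

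\begin{df}[Queries]
A \emph{line search} specifies $p,u\in\R^n$ with $u\neq0$, and returns
\begin{equation}
\label{eq:ls}
\LS(p,u)=\mathop{\rm argmin}_{\alpha\in\R}f_\theta(p+\alpha u)=\frac{u^T(b-Hp)}{u^THu}.
\end{equation}
A \emph{linear query} specifies a linear functional on $\cH\times\R^n$, and returns its value at $\theta$. A \emph{query} is either of the two.
\end{df}

Function values and directional derivatives are linear queries. A pairwise comparison is the sign of the linear query $f_\theta(y)-f_\theta(x)$. Hence a lower bound on the number of queries covers any mixture of these oracles. It also covers line searches of finite accuracy, for which the exact answer is admissible.

An \emph{algorithm} chooses each query, and finally an output $\hat x$, as a Borel function of a random seed and the earlier answers. No continuity is assumed, and computation is free. A \emph{round} is a set of queries that are chosen before any of them is answered. The seed and the answers form the \emph{transcript}.

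Each answer is a linear equation in $\theta$. For a line search with answer $\alpha$, the equation is
\begin{equation}
\label{eq:lin}
u^T\bigl(b-H(p+\alpha u)\bigr)=0 .
\end{equation}
We write $W$ for the affine subspace of $\cH\times\R^n$ defined by all these equations. Then $K=W\cap\cC$ is the set of parameters that are \emph{consistent} with the transcript. It is convex and open in $W$. After $k$ queries we have $\dim W\ge h+n-k$.

\section{Main Results}
\label{mai}
\subsection{Algorithm}
Algorithm~\ref{alg1} has a parameter $q$ that trades searches for rounds. For $q=1$ it is the classical conjugate direction method~\cite{smith}, ordered so that parallel lines are searched together, in the spirit of~\cite{cm}. For $q>1$ the last $q$ directions are not made conjugate to each other. Instead, $q-1$ extra searches measure their relative curvatures, and the symmetry of $H$ supplies the missing data.

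\begin{algorithm}[t]
\caption{Newton step by line searches}
\label{alg1}
\begin{algorithmic}
\STATE {\bf Input:} $q\in\{1,\dots,n\}$ and a basis $a_1,\dots,a_n$ of $\R^n$. Put $s=n-q$.
\FOR{$j=1,\dots,n$ \ (row $j$)}
\STATE Set $u_j=a_j-\sum_{i\le\min\{j-1,s\}}c_{ij}u_i$.
\STATE Set $\alpha_j=\LS(0,u_j)$.
\STATE Set $c_{jl}=\alpha_j-\LS(a_l,u_j)$ for $l=j+1,\dots,n$.
\STATE If $j>s+1$, set $c_{j,s+1}=\alpha_j-\LS(a_{s+1},u_j)$.
\ENDFOR
\STATE Set $c_{jj}=1$, and set $c_{jl}=0$ for $l\le\min\{j-1,s\}$.
\STATE Set $\rho_j=c_{s+1,j}/c_{j,s+1}$ for $j>s+1$, and $c_{jl}=c_{lj}\rho_l/\rho_j$ for $s+1<l<j$.
\STATE {\bf Output:} $\hat x=\sum_l\xi_la_l$, where $\sum_lc_{jl}\xi_l=\alpha_j$ for $j=1,\dots,n$.
\end{algorithmic}
\end{algorithm}

\begin{theo}
\label{upper}
Let $a_1,\dots,a_n$ be independent standard Gaussian vectors. For every $\theta\in\cC$, Algorithm~\ref{alg1} returns $x^*(\theta)$ with probability one. For $q=1$ it does so for every basis. It makes $n(n+1)/2+q-1$ line searches, which fit into $n-q+1$ rounds. If $q=\min\{m,n\}$, they can also be arranged in rounds of exactly $m$ searches, except that the last round may be smaller.
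\end{theo}

The proof is in Appendix~\ref{proof.upper}.

\subsection{Query Complexity}
Our first lower bound says that an algorithm must pay for every free parameter of the Hessian.

\begin{theo}
\label{exact}
Consider an algorithm that makes fewer than $h$ queries. For almost every $\theta\in\cC$, with probability one, the set $\{x^*(\theta'):\theta'\in K\}$ is unbounded and $\hat x\ne x^*(\theta)$. The same holds for an algorithm that makes fewer than $h+n$ linear queries and no line search.
\end{theo}

The proof is in Appendix~\ref{proof.exact}, and its idea is as follows. Near a singular $H$ the minimizer usually escapes to infinity. An algorithm can prevent this at a boundary point of $K$ only by having searched along a null vector of that $H$. So, if the consistent minimizers are bounded, then $K$ is a polyhedron whose facets belong to search directions. These directions turn out to be pairwise conjugate, and there are at most $n$ of them. Thus conjugate directions are the only way to leave parameters unidentified.

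For a graph $G$ on $\{1,\dots,n\}$, let $\cH_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$.

\begin{cor}
\label{chordal}
Let $\cH=\cH_G$, where $G$ is a chordal graph with $e$ edges. Then $n+e$ line searches suffice to find $x^*$, and $n+e$ queries are necessary. Moreover, over deterministic algorithms with $k$ queries,
\[
\inf_{\rm algorithms}\ \sup_{\theta\in\cC,\ b\neq0}\frac{\|\hat x-x^*(\theta)\|}{\|x^*(\theta)\|}=
\begin{cases}1,&k<n+e,\\0,&k\ge n+e.\end{cases}
\]
In the dense case the threshold is $n(n+1)/2$.
\end{cor}

Indeed, $h=n+e$, so the lower bounds follow from Theorem~\ref{exact}, and the output $\hat x=0$ has ratio one. For the upper bound, run Algorithm~\ref{alg1} with $q=1$ and the coordinate basis in a perfect elimination order. The $c_{jl}$ are then the multipliers of Gaussian elimination on $H$. In this order elimination creates no fill-in~\cite{rose}. Hence $c_{jl}=0$ for non-adjacent $j<l$, and those searches can be omitted.

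\subsection{Parallel Complexity}
The direction estimate step of BlockCD is a single round of line searches, and it only has to deliver a direction. The next theorem shows that the true direction costs as many searches as there are parameters in $f_\theta$, less one for the scale.

\begin{theo}
\label{oneround}
In the dense case, consider an algorithm that makes one round of fewer than $n(n+3)/2-1$ line searches, makes no other query, and outputs a vector $w\ne0$. For almost every $\theta\in\cC$, with probability one, $w$ is not parallel to $x^*(\theta)$.
\end{theo}

The proof is in Appendix~\ref{proof.oneround}. The bound is attained by Algorithm~\ref{alg1} with $q=n$. Hence unlimited adaptivity saves exactly $n-1$ line searches in computing $x^*$. Theorem~\ref{exact}, together with Theorem~\ref{upper} for $q=\min\{m,n\}$, also gives the following.

\begin{cor}
\label{rounds}
In the dense case, suppose that each round consists of at most $m$ line searches. The least number of rounds in which $x^*(\theta)$ can be found with probability one for every $\theta$ is either $\lceil n(n+1)/(2m)\rceil$ or this number plus one.
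\end{cor}

\subsection{Generalization to Approximate Minimization}
The unbounded set in Theorem~\ref{exact} may come from arbitrarily ill-conditioned quadratics. We now show that the leading term of the bound survives when the condition number is of order $n^2$ and a fixed relative error is allowed.

\begin{theo}
\label{robust}
There are absolute constants $c,C>0$ with the following property. In the dense case, let $C/\sqrt n\le\beta<1$, and consider an algorithm that makes at most $(1-\beta)n(n+1)/2$ queries. Then there is $\theta\in\cC$ with $b\neq0$, whose Hessian has condition number at most $Cn^2/\beta^3$, such that
\[
\E[f_\theta(\hat x)-f_\theta(x^*)]\ \ge\ c\beta^3\,\bigl(f_\theta(0)-f_\theta(x^*)\bigr).
\]
\end{theo}

The proof is in Appendix~\ref{proof.robust}. Let $Q(n,\kappa,\varepsilon)$ be the least number of queries that guarantees expected relative error at most $\varepsilon$, in the above sense, on all quadratics with condition number at most $\kappa$. Taking $\beta$ to be a large multiple of the maximum below, we obtain the following.

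\begin{cor}
\label{sharp}
For an absolute constant $C'$,
\[
1-C'\max\Bigl\{n^{-1/2},\ \varepsilon^{1/3},\ (n^2/\kappa)^{1/3}\Bigr\}\ \le\ \frac{Q(n,\kappa,\varepsilon)}{n(n+1)/2}\ \le\ 1 .
\]
\end{cor}

A quadratic is determined by $n(n+3)/2$ function values. Thus, in this regime, an exact line search is asymptotically worth no more than one function value. The order $n^2$ of the condition number cannot be lowered. A gradient costs $n$ linear queries, so the conjugate gradient method gives $Q=O(n\sqrt\kappa\log(2/\varepsilon))$, which is $o(n^2)$ for fixed $\varepsilon$ and $\kappa=o(n^2)$.

\section{Examples}
\label{exa}
The numbers in this section are computed by hand or read off from the theorems.

\subsection{A Two Dimensional Problem}
The function $x_1^2+x_2^2+x_1x_2$ is used in~\cite{mkk} to illustrate BlockCD. Start at $(1,0)$, where the value is $1$. The two coordinate searches give the direction $(-1,-1/2)$, and the search step ends at $(2/7,-5/14)$ with value $3/28$. This takes three searches in two rounds.

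Algorithm~\ref{alg1} with $q=1$ has the same cost. It searches horizontally from $(1,0)$ and $(1,1)$, and obtains the steps $-1$ and $-3/2$. It then searches along $u_2=(-1/2,1)$ and returns the minimizer. By Theorem~\ref{oneround}, no choice of two or even three lines in the direction estimate step gives the Newton direction in general.

\subsection{Higher Dimensional Problems}
The experiments in~\cite{mkk} use $48$ cores, dense quadratics and the Rosenbrock function, with $n=30$ and $n=300$. The Hessian of the Rosenbrock function is tridiagonal, which is a chordal pattern. The optimal costs for quadratics of these two types are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $n=30$ & $n=300$\\
\hline
dense, adaptive line searches & 465 & 45150\\
dense, line searches in one round & 494 & 45449\\
dense, rounds on 48 processors & 10 or 11 & 941 or 942\\
tridiagonal, adaptive line searches & 59 & 599\\
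\hline
\end{tabular}
\end{center}

\section{Conclusion}
\label{con}
A Newton step takes exactly $n(n+1)/2$ adaptive line searches, or exactly $n(n+3)/2-1$ parallel ones. The leading term is the same for approximate minimization of ill-conditioned quadratics.

Two questions are left open. With $r$ rounds of unrestricted size, Algorithm~\ref{alg1} uses $n(n+3)/2-r$ searches. We have proved that this is optimal for $r=1$ and $r=n$, but not in between. Also, Theorem~\ref{robust} is asymptotic. Its constants are large, and it says nothing about the last $O(n^{3/2})$ queries below the exact threshold.

\appendix

\section{Proof of Theorem~\ref{upper}}
\label{proof.upper}
\begin{proof}
Put $d_j=u_j^THu_j$. By \eqref{eq:ls}, $\alpha_j=u_j^Tb/d_j$, and every measured coefficient satisfies
\begin{equation}
\label{eq:c}
c_{jl}=u_j^THa_l/d_j .
\end{equation}
Hence the formula for $u_j$ is the Gram--Schmidt formula for the inner product given by $H$. The $u_j$ form a basis, and $u_j$ is conjugate to $u_l$ and $a_l$ for all $l\le\min\{j-1,s\}$. So \eqref{eq:c} also holds for the entries that are set to $0$ or $1$.

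For $j,l>s$ we have $u_j^THa_l=u_j^THu_l=u_l^THa_j$. If $j>s+1$, then $a_j$ is independent of $u_{s+1}$, so $u_{s+1}^THa_j\ne0$ with probability one. Therefore $\rho_j=d_j/d_{s+1}$, and \eqref{eq:c} holds for the remaining entries. For $q=1$ this step is absent. The final linear system now reads $u_j^T(H\hat x-b)=0$ for all $j$, which gives $\hat x=x^*$.

Row $j$ has $n-j+1$ searches, and $q-1$ rows have one more. Rows $1,\dots,s$ take one round each. The other rows depend only on these, so they share one round.

Finally, let $q=\min\{m,n\}$. If $q=n$, no search depends on another. Otherwise, list the searches in the order written in Algorithm~\ref{alg1}. The last search on which row $j\ge2$ depends is the one for $c_{ij}$ with $i=\min\{j-1,s\}$. If $j\le s+1$, it is followed in its own row by $n-j\ge m-1$ searches. If $j>s+1$, the $m$ searches of row $s+1$ lie between it and row $j$. Thus every search depends only on searches at least $m$ places earlier, and the list can be cut into consecutive rounds of size $m$.
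\end{proof}

\section{Proof of Theorem~\ref{exact}}
\label{proof.exact}
In all remaining proofs, $\theta$ is drawn independently of the seed from the density
\begin{equation}
\label{eq:prior}
\pi(\theta)\propto\exp\bigl(-\tr H-\|b\|^2/2\bigr),\qquad\theta\in\cC .
\end{equation}
This is integrable, since the trace dominates the Frobenius norm on $\cC$. The vector $b$ is standard Gaussian and independent of $H$. As $\pi>0$ on $\cC$, an almost sure event holds for almost every $\theta$ with probability one over the seed.

Call a query \emph{redundant} if its answer is constant on the consistent set at the time it is asked. Such a query does not change $W$ or the conditional law of $\theta$. Let $u_1,u_2,\dots$ be the directions of the line searches that are not redundant, and put
\[
\ell_i(\theta)=u_i^THu_i .
\]
Given the transcript, these are fixed linear functionals, positive on $K$. We write $\partial K$ for the boundary of $K$ in $W$. On $\partial K$ the matrix $H$ is singular and positive semidefinite.

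\begin{proof}[Proof of Theorem~\ref{exact}]
By Lemmas~\ref{boundary} and~\ref{conjugate} below, the following holds almost surely. If $x^*$ is bounded on $K$, then at least $\dim W$ search directions are pairwise conjugate with respect to $H$. Such directions are linearly independent. Hence $\dim W\le n$, and $\dim W=0$ if there is no line search. Since $\dim W\ge h+n-k$, this requires $k\ge h$ and $k\ge h+n$ queries, respectively. So $x^*$ is almost surely unbounded on $K$.

In particular, $\{\theta\in W:H\hat x=b\}$ is a proper affine subspace of $W$ or is empty. By Lemma~\ref{posterior}, it has conditional probability zero.
\end{proof}

\begin{lem}
\label{posterior}
Given the transcript, the law $\mu$ of $\theta$ has a density on $K$ proportional to $\pi\prod_i\ell_i$, with respect to Lebesgue measure on $W$.
\end{lem}
\begin{proof}
We use induction on the number of queries. Condition on the past, so that the next query is fixed, and let $g$ be the current density on $W$. The answer is $t(\theta)=a(\theta)/\ell(\theta)$, where $a$ and $\ell$ are affine on $W$. Here $\ell=u^THu$ for a line search, and $\ell=1$ for a linear query. Suppose that the query is not redundant.

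On the level set $K_\alpha=\{\theta\in K:t(\theta)=\alpha\}$, the gradient of $t$ within $W$ is $(\nabla a-\alpha\nabla\ell)/\ell(\theta)$. Its numerator depends only on $\alpha$. It is nonzero when $K_\alpha\neq\emptyset$, since otherwise $a-\alpha\ell$ would vanish on $W$ and the query would be redundant. For Borel $\phi\ge0$, the coarea formula gives
\[
\int_K\phi\,g=\int\frac{d\alpha}{\|\nabla a-\alpha\nabla\ell\|}\int_{K_\alpha}\phi\,g\,\ell ,
\]
where $\alpha$ runs over the values of $t$ on $K$. Hence the conditional density on $K_\alpha$ is proportional to $g\ell$.
\end{proof}

\begin{lem}
\label{boundary}
Almost surely, $K$ has the following property. If $\theta_0\in\partial K$ and $x^*$ is bounded on $K\cap U$ for some neighborhood $U$ of $\theta_0$, then $\ell_i(\theta_0)=0$ for some $i$.
\end{lem}
\begin{proof}
Let $E_{\varepsilon,M}=\{\theta\in\cC:\lmin(H)\le\varepsilon,\ \|x^*(\theta)\|\le M\}$. Let $v$ be a unit eigenvector for $\lmin(H)$, chosen as a measurable function of $H$. On $E_{\varepsilon,M}$ we have $|v^Tb|=\lmin(H)|v^Tx^*|\le\varepsilon M$. Given $H$, the variable $v^Tb$ is standard Gaussian. Therefore
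\[
\Pr[E_{\varepsilon,M}]\le\varepsilon M\Pr[\lmin(H)\le\varepsilon]=o(\varepsilon)\qquad(\varepsilon\to0).
\]
The left side equals $\E[\mu(E_{\varepsilon,M})]$. By Fatou's lemma, almost surely
\begin{equation}
\label{eq:fatou}
\liminf_{j\to\infty}\ j\,\mu(E_{1/j,M})=0\qquad\text{for every integer }M\ge1 .
\end{equation}

Fix a transcript for which \eqref{eq:fatou} and Lemma~\ref{posterior} hold, and suppose that the property fails at $\theta_0$. Then all $\ell_i(\theta_0)$ are positive. So there is an open ball $U\subset W$ centered at $\theta_0$ such that, on $K\cap U$, the density of $\mu$ is at least some $\delta>0$ and $\|x^*\|$ is at most some integer $M$.

Choose $y$ with $\theta_0+y\in K\cap U$. Since $K$ is convex and $\theta_0\notin K$, the point $\theta_0-y$ is outside the closure of $K$. Let $D$ be a small closed ball about zero in the hyperplane of $W-\theta_0$ orthogonal to $y$. We choose it so that, for all $z\in D$, the segment from $\theta_0+y+z$ to $\theta_0-y+z$ lies in $U$, starts in $K$, and ends outside $K$. The starting points form a compact subset of $K$. Hence, for all small $\varepsilon$, each segment spends length at least $\varepsilon$ in $K$ before it reaches $\partial K$.

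The function $\lmin(H)$ is $1$-Lipschitz and vanishes on $\partial K$. So, on each segment, the last piece of length $\varepsilon$ inside $K$ lies in $E_{\varepsilon,M}$. By Fubini's theorem, $\mu(E_{\varepsilon,M})\ge\delta\varepsilon\operatorname{vol}(D)$, where $\operatorname{vol}(D)=1$ if $\dim W=1$. This contradicts \eqref{eq:fatou}.
\end{proof}

\begin{lem}
\label{conjugate}
Suppose that $K$ has the property in Lemma~\ref{boundary} and that $x^*$ is bounded on $K$. Then there is an index set $I$ with $|I|\ge\dim W$ such that $u_i^THu_j=0$ for all distinct $i,j\in I$ and all $(H,b)\in W$.
\end{lem}
\begin{proof}
The set $\{\theta\in W:\ell_i(\theta)>0\text{ for all }i\}$ is connected, contains $K$, and does not meet $\partial K$. Hence it equals $K$. Choose a minimal set $I$ such that
\[
K=\{\theta\in W:\ell_i(\theta)>0\text{ for all }i\in I\}.
\]

Let $i\in I$. By minimality, some point of $W$ violates the $i$th inequality and satisfies the others. Joining it to a point of $K$, we find a point at which $\ell_i=0$ and $\ell_j>0$ for all $j\in I\setminus\{i\}$. Thus the sets $Z_i=\{\theta\in W:\ell_i(\theta)=0\}$, $i\in I$, are distinct hyperplanes of $W$, and a nonempty open piece of each lies in $\partial K$.

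On that piece, $H\succeq0$ and $u_i^THu_i=0$, so $Hu_i=0$. Since $Hu_i$ is affine in $\theta$, it vanishes on all of $Z_i$. For distinct $i,j\in I$, the affine function $u_i^THu_j$ therefore vanishes on both $Z_i$ and $Z_j$. Hence it vanishes on $W$.

If $|I|<\dim W$, then all $\ell_i$, $i\in I$, are constant along some direction of $W$, so $K$ contains a line. The positive definite cone contains no line, so $H$ is constant along it and $b$ is not. Then $H^{-1}b$ is unbounded on $K$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{oneround}}
\label{proof.oneround}
\begin{proof}
The equations \eqref{eq:lin} are homogeneous. So $W$ is a linear space with $\dim W\ge2$, and $K$ is a convex cone. The search directions depend only on the seed. Hence the true parameter almost surely satisfies
\begin{equation}
\label{eq:generic}
u_i^THu_j\ne0\quad\text{and}\quad u_i^Tb\ne0\qquad\text{for all }i,j.
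\end{equation}

Suppose that the algorithm succeeds with positive probability. Then we can fix an outcome for which \eqref{eq:generic} and Lemmas~\ref{posterior} and~\ref{boundary} hold, and for which the conditional probability of success is positive. Success implies that $b$ and $Hw$ are linearly dependent. This is a polynomial condition, and it holds on a set of positive measure in $W$. So it holds on all of $W$. Thus $b=\varphi(\theta)Hw$ and $x^*(\theta)=\varphi(\theta)w$ on $K$, for a scalar function $\varphi$. This function is not constant, since otherwise Lemma~\ref{conjugate} would give two conjugate search directions, contrary to \eqref{eq:generic}.

We claim that the map $\theta\mapsto Hw$ has rank one on $W$. If $\theta,\theta'\in K$ and the vectors $Hw$, $H'w$ are independent, the identity for $\theta+\theta'$ gives $\varphi(\theta)=\varphi(\theta+\theta')=\varphi(\theta')$. If the rank were at least two, then for any two points of the open set $K$ there would be a third whose image is independent of each of theirs. Then $\varphi$ would be constant. This proves the claim.

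Hence there are a vector $v$ and linear functionals $\gamma,\psi$ on $W$ such that
\[
Hw=\gamma(\theta)v,\qquad b=\psi(\theta)v,\qquad \gamma>0\text{ on }K .
\]
Since $\varphi=\psi/\gamma$ is not constant, $\psi$ is not a multiple of $\gamma$. By \eqref{eq:generic}, $u_i^Tv\neq0$ for all $i$. There is at least one $u_i$, since otherwise the rank would be $n\ge2$.

Let $\theta_0=(H_0,b_0)\in\partial K$, and suppose that $\gamma(\theta_0)>0$. Then $x^*$ is bounded near $\theta_0$. By Lemma~\ref{boundary}, $H_0u_i=0$ for some $i$. This gives $0=u_i^TH_0w=\gamma(\theta_0)u_i^Tv$, which is impossible. So $\gamma$ vanishes on $\partial K$, and $K$ is the half-space $\{\theta\in W:\gamma(\theta)>0\}$.

Take $\theta_1=(H_1,b_1)\in W$ with $\gamma(\theta_1)=0$ and $\psi(\theta_1)\ne0$. Both $\theta_1$ and $-\theta_1$ lie in $\partial K$, so $H_1=0$. Equation \eqref{eq:lin} now gives $0=u_1^Tb_1=\psi(\theta_1)u_1^Tv$, a contradiction.
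\end{proof}

\section{Proof of Theorem~\ref{robust}}
\label{proof.robust}
Here $h=n(n+1)/2$. Under \eqref{eq:prior}, $H$ has the law of $\frac12GG^T$, where $G$ is a standard Gaussian $n\times(n+1)$ matrix. We use four facts.
\begin{enumerate}
\item[(W1)] $\Pr[\lmin(H)\le\varepsilon/n]=1-e^{-\varepsilon}\le\varepsilon$. This follows by translating the cone by $(\varepsilon/n)I$ in \eqref{eq:prior}.
\item[(W2)] $\E\|H\|\le3n$ and $\Pr[\|H\|>6n]\le e^{-n/2}$. These follow from $\E\|G\|\le\sqrt n+\sqrt{n+1}$, $\operatorname{Var}\|G\|\le1$ and $\Pr[\|G\|>\E\|G\|+t]\le e^{-t^2/2}$; see~\cite{ds}.
\item[(W3)] $\Pr[b^TH^{-1}b>8n]\le1/8$. Indeed, $\|b\|^2/(b^TH^{-1}b)$ is independent of $b$ and has the law of $\chi^2_2/2$, which is exponential with mean one~\cite[Section~3.2]{muirhead}.
\item[(W4)] $\log\det\E H-\E\log\det H\le n$. Indeed, $\E H=\frac{n+1}2I$, and $\det H$ has the law of a product of independent variables $\chi_j^2/2$, $j=2,\dots,n+1$~\cite[Section~3.2]{muirhead}. Since $\E\log\chi_j^2\ge\log(j-1)$, the difference is at most $\log((n+1)^n/n!)\le n$.
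\end{enumerate}
For the current conditional law $\mu$, define
\[
V_i=\E_\mu[\ell_i]\,\E_\mu[1/\ell_i]-1 .
\]
The factors $\ell_i$ in Lemma~\ref{posterior} push mass away from $\partial K$, and $\sum_iV_i$ measures this effect. We make it small by giving the algorithm a few extra answers.

\begin{proof}[Proof of Theorem~\ref{robust}]
\emph{Step 1: extra queries.}
After the algorithm has produced $\hat x$, we ask $n+1$ linear queries that reveal $b$ and $\tr H$. From then on $K$ is bounded and $\pi$ is constant on it. By Lemma~\ref{posterior}, the density of $\mu$ is proportional to $\prod_i\ell_i$. Next, as long as some $V_i$ exceeds $\beta/4$, we ask the linear query $\ell_i$ for the first such $i$. This makes $V_i=0$ for good, so the process stops after some number $J\le h$ of steps.

Consider $\Phi=\log\det\E_\mu[H]$ during the whole run. It starts at $\log\det\E H$. By Jensen's inequality, it is a supermartingale and its final expectation is at least $\E\log\det H$. By Lemma~\ref{drop} below, each of the $J$ steps lowers it by at least $c_0\beta/4$ in conditional expectation. With (W4) we get
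\[
\E J\le\frac{4n}{c_0\beta}.
\]
Since $\beta^2n\ge C^2$, Markov's inequality gives $\Pr[J+1>\beta h/4]\le1/8$ when $C$ is large.

\emph{Step 2: the least eigenvalue may still be small.}
From now on $W$, $K$ and $\mu$ refer to the extended transcript, and $\bar H=\E_\mu[H]$. By (W2) and Jensen's inequality, $\E\|\bar H\|\le3n$. Hence the event
\[
A_0=\{J+1\le\beta h/4,\ \ \|\bar H\|\le24n\}
\]
has probability at least $3/4$. On $A_0$ we have $\dim W\ge\beta h-1-J\ge3\beta h/4$ and $\sum_iV_i\le\beta h/4$. So $\dim W-\sum_iV_i\ge\beta n^2/4$. Let $0<\varepsilon\le1$. Lemma~\ref{edge} below, with $t=\varepsilon/(24n^2)$, shows that on $A_0$
\begin{equation}
\label{eq:edge}
\mu\bigl(\lmin(H)\le\varepsilon/n\bigr)\ge1-e^{-\beta\varepsilon/96}\ge\beta\varepsilon/192 .
\end{equation}

\emph{Step 3: the probability of failure.}
Put $\Delta=b^TH^{-1}b$ and $\|x\|_H^2=x^THx$. Then
\[
f_\theta(x)-f_\theta(x^*)=\tfrac12\|x-x^*\|_H^2,\qquad \|x^*\|_H^2=\Delta .
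\]
Say that the algorithm \emph{succeeds} if $\|\hat x-x^*\|_H^2\le\Delta/4$, and let $\delta$ be the probability of failure. We have $b^T\hat x-\Delta=(x^*)^TH(\hat x-x^*)$. By the Cauchy--Schwarz inequality, success implies
\begin{equation}
\label{eq:succ}
\Delta/2\le b^T\hat x\le3\Delta/2 .
\end{equation}

Suppose that $\delta\le1/8$. The event $A=A_0\cap\{b^T\hat x\le12n\}$ is determined by the extended transcript, because $b$ has been revealed. By (W3) and \eqref{eq:succ}, $\Pr[A]\ge1/2$. So \eqref{eq:edge} gives
\[
\Pr\bigl[A\text{ and }\lmin(H)\le\varepsilon/n\bigr]\ge\beta\varepsilon/384 .
\]
If this event occurs and the algorithm succeeds, then $\Delta\le24n$ by \eqref{eq:succ}. With $v$ as in the proof of Lemma~\ref{boundary}, we get $(v^Tb)^2\le\lmin(H)\Delta\le24\varepsilon$. By (W1) and the independence of $b$ and $H$,
\[
\Pr\bigl[\lmin(H)\le\varepsilon/n,\ (v^Tb)^2\le24\varepsilon\bigr]\le4\varepsilon^{3/2}.
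\]
Therefore $\delta\ge\beta\varepsilon/384-4\varepsilon^{3/2}$. Choosing $\sqrt\varepsilon=\beta/3072$ gives $\delta\ge c_1\beta^3$ for an absolute constant $0<c_1\le1/8$. This bound is also true when $\delta>1/8$.

\emph{Step 4: the condition number.}
By (W1) and (W2), the spectrum of $H$ lies in $[c_1\beta^3/(4n),\,6n]$, except with probability at most $c_1\beta^3/4+e^{-n/2}$. This is at most $c_1\beta^3/2$ when $\beta\ge C/\sqrt n$ and $C$ is large. By averaging, there is a fixed $\theta$ with $b\ne0$ and with spectrum in this interval, on which the algorithm fails with probability at least $c_1\beta^3/2$. Its condition number is at most $24n^2/(c_1\beta^3)$, and the expected relative error is at least $c_1\beta^3/8$.
\end{proof}

In the last two lemmas, $K$ is bounded and $\mu$ has a density on $K$ proportional to $\prod_i\ell_i$. We use Pr\'ekopa's theorem~\cite{prekopa} that marginals of log-concave functions are log-concave. We also use two facts about a real log-concave random variable with standard deviation $\omega>0$. Its density is at most $1/\omega$, and it is at least its mean with probability at least $1/e$~\cite[Lemmas~5.4 and~5.5]{lv}.

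\begin{lem}
\label{drop}
Revealing $\ell_i(\theta)$ lowers $\log\det\E_\mu[H]$ by at least $c_0V_i$ in expectation, where $c_0=1/48000$.
\end{lem}
\begin{proof}
Write $\ell=\ell_i$ and $u=u_i$, and assume that $\ell$ is not constant on $K$. The function $M\mapsto\log\det M-\log u^TMu$ is concave on positive definite matrices. Indeed, in a basis whose first vector is $u$, it is a constant plus the log-determinant of a Schur complement, and the Schur complement is matrix concave. Apply Jensen's inequality to $M=\E_\mu[H\mid\ell]$, for which $u^TMu=\ell$. The expected decrease is at least
\begin{equation}
\label{eq:gap}
\log\E_\mu\ell-\E_\mu\log\ell=\E_\mu[X-1-\log X],\qquad X=\ell/\E_\mu\ell .
\end{equation}

Let $\nu$ be the probability measure on $K$ with density proportional to $\prod_{j\ne i}\ell_j$. It is log-concave. Scale $\ell$ so that $\E_\nu\ell=1$, and let $\omega^2=\operatorname{Var}_\nu\ell$. Then $d\mu=\ell\,d\nu$, so $\E_\mu\ell=1+\omega^2$, $\E_\mu[1/\ell]=1$ and $V_i=\omega^2$. Under $\nu$, the positive variable $\ell$ has density at most $1/\omega$. Its mean is therefore at least $\omega/2$, which gives $\omega\le2$.

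The event $\{\ell\ge1,\ |\ell-1-\omega^2|\ge\omega/8\}$ has $\nu$-probability at least $1/e-1/4>1/10$. Its $\mu$-probability is no smaller, because $\ell\ge1$ on it. On this event $|X-1|\ge\omega/40$, so $X-1-\log X\ge(\omega/40)^2/3$. The integrand in \eqref{eq:gap} is nonnegative everywhere. Hence \eqref{eq:gap} is at least $\omega^2/48000$.
\end{proof}

\begin{lem}
\label{edge}
Let $d=\dim W\ge1$ and $\bar H=\E_\mu[H]$. For $0\le t<1$,
\[
\mu\bigl(\lmin(H)\le t\|\bar H\|\bigr)\ \ge\ 1-\exp\Bigl(-t\Bigl(d-\sum_iV_i\Bigr)\Bigr).
\]
\end{lem}
\begin{proof}
Let $\bar\theta=\E_\mu\theta\in K$ and $F(t)=\mu(H\succ t\bar H)$. The set of pairs $(\theta,t)$ with $\theta\in K$ and $H\succ t\bar H$ is convex, and $\mu$ has a log-concave density. By Pr\'ekopa's theorem, $F$ is log-concave on $[0,1)$.

Since $W$ is affine, $\{\theta\in K:H\succ t\bar H\}=(1-t)K+t\bar\theta$. A change of variables gives
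\[
F(t)=(1-t)^d\,\frac{\int_K\prod_i\bigl((1-t)\ell_i(\theta)+t\,\ell_i(\bar\theta)\bigr)\,d\theta}{\int_K\prod_i\ell_i(\theta)\,d\theta}.
\]
This is a polynomial in $t$ with $F(0)=1$ and
\[
F'(0)=-d+\sum_i\bigl(\ell_i(\bar\theta)\,\E_\mu[1/\ell_i]-1\bigr)=-d+\sum_iV_i .
\]
Concavity of $\log F$ yields $F(t)\le\exp(tF'(0))$. Finally, if $H-t\bar H$ is not positive definite, then $\lmin(H)\le t\|\bar H\|$.
\end{proof}

\end{document}
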